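\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}_0}
\DeclareMathOperator{\val}{val}

\title{Envy-Free and Pareto-Efficient Partial Allocations\\ for Bounded Integer Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allocations of indivisible resources that are both envy-free and Pareto-efficient may fail to exist, and deciding whether one exists is NP-hard even for binary utilities. We show that, for bounded integer utilities, both obstacles vanish once a bounded number of resources per agent may stay unallocated. For $n$ agents with additive integer utilities of absolute value at most $V$ per resource, we compute in polynomial time an allocation that leaves $O(nV\log(2V))$ resources unallocated, is exactly envy-free, and is Pareto-efficient with respect to the resources it allocates. The resources may be goods, chores, or a mixture. On the allocated resources, the outcome is even a competitive equilibrium from exactly equal incomes. Such equilibria can require $\Omega(nV)$ unallocated goods, and we match this bound when each agent uses a bounded number of distinct values. Envy-freeness and Pareto-efficiency by themselves can require $\Omega(nV^{1/5})$ unallocated goods. With fractional Pareto-efficiency, no bound polynomial in $n$ and $V$ is possible.
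\end{abstract}

\section{Introduction}

A basic aim of fair division is an allocation in which nobody envies anybody else and no mutually beneficial trade remains. For divisible resources and additive utilities, a market achieves this aim: all agents get the same income, and each buys a best affordable bundle at equilibrium prices~\cite{Var74,BMSY17}. For indivisible resources, envy-free and Pareto-efficient allocations may not exist. Deciding their existence is NP-hard for binary utilities~\cite{BL08} and $\Sigma_2^p$-complete for additive ones~\cite{KBKZ09}. The usual response is to tolerate a little envy.

Bredereck, Kaczmarczyk, Luo, and Sun~\cite{BKLS25} proposed keeping envy-freeness exact and letting resources stay unallocated. They asked which weakened efficiency requirements then admit more envy-free allocations, and at what computational cost. Beyond binary utilities, their findings are negative. For any fixed utility values $\{0,v,u\}$ with $0<v<u$, it is NP-hard to decide whether even one resource can be allocated without envy.

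This may suggest that hardly any efficiency can be combined with exact envy-freeness. Their hard instances, however, have only a constant number of resources per agent. We therefore ask a different question. How many resources must be set aside so that the rest has an envy-free and Pareto-efficient allocation, and can we find that allocation quickly?

A natural attempt is to round a fractional equilibrium and then remove resources from envied bundles. But every removal may make the owner envious in turn. As we shall prove, this approach can lose a number of goods that is superpolynomial in the number of agents and the largest utility. A different method succeeds. For every fixed bound on the integer utilities, it sets aside only a constant number of resources per agent, however many resources there are.

\subsection{Related Work}

For goods with additive utilities, envy-freeness up to one good is compatible with Pareto-efficiency~\cite{CKMPSW19}, and such allocations can be found in pseudo-polynomial time~\cite{BKV18}. Caragiannis et al.~\cite{CGH19} and Chaudhury et al.~\cite{CKMS21} leave goods unallocated to obtain envy-freeness up to any good. All these results permit some envy. Exactly envy-free and Pareto-efficient allocations can be found efficiently, when they exist, if both the number of agents and the utilities are small~\cite{BKKN19}; see Bu and Tao~\cite{BT26} for recent results on the decision problem.

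More is known about exact envy-freeness without Pareto-efficiency. For binary chores, $n-1$ unallocated chores suffice~\cite{TWYZ24}. Gorantla et al.~\cite{GMV23} leave few goods of each type unallocated, provided that every type is sufficiently plentiful. Repeating the house allocation algorithm of Gan et al.~\cite{GSV19} leaves $O(nV)$ resources unallocated when utilities are integers of absolute value at most $V$. For fixed $n$, a number polylogarithmic in $V$ suffices, since one can repeatedly extract disjoint bundles with equal utility vectors~\cite[Lemma~19]{CHMZ26}. To our knowledge, no bound polynomial in $n$ and $V$ was known once Pareto-efficiency is also required.

Market approaches to indivisible goods usually perturb the incomes. Budish~\cite{Bud11} combines slightly unequal incomes with approximate market clearing, Babaioff et al.~\cite{BNT21} study generic incomes, and Barman and Krishnamurthy~\cite{BK19} adjust incomes until an integral equilibrium exists. Unequal incomes allow envy. Nguyen and Vohra~\cite{NV24} perturb the supply, as we do, in settings with divisible money or lotteries. Sandomirskiy and Segal-Halevi~\cite{SS22} study envy-free and fractionally Pareto-efficient allocations in which at most $n-1$ resources are \emph{shared}. Our last result shows that discarding resources is far less powerful than sharing them for this purpose.

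\begin{table}[t]
\centering
\caption{Worst-case number of unallocated resources for $n$ agents with additive integer utilities in $[-V,V]$, each using at most $\kappa$ distinct values. All requirements refer to the allocated resources. The upper bounds are achieved in polynomial time. The lower bounds use only goods and hold for sufficiently large $n$ and $V$.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Requirement & Sufficient & Necessary\\
\midrule
competitive from equal incomes & $O(nV\min\{\kappa,\log(2V)\})$ & $\Omega(nV)$, for $\kappa=3$\\
envy-free, Pareto-efficient & $O(nV\min\{\kappa,\log(2V)\})$ & $\Omega(nV^{1/5})$\\
envy-free, fractionally Pareto-efficient & \multicolumn{2}{c}{not polynomial in $n$ and $V$}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions and Outline}

Table~\ref{tab} lists our results, and Section~\ref{sec:pre} gives the definitions. Our main result, Theorem~\ref{thm:main}, computes a competitive equilibrium from equal incomes on all but $O(nV\log(2V))$ resources. It covers chores and mixed resources, which Bredereck et al.~\cite{BKLS25} left for future work. Efficiency in this theorem is relative to the allocated resources. For goods, we also show that the allocation nearly maximizes Nash welfare among allocations of \emph{all} goods, provided that every proportional share is large (Corollary~\ref{cor}).

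The main idea is to let each agent hold a small fractional \emph{reserve} of resources, in addition to what it buys in a fractional market. In Section~\ref{sec:reserves}, we design the reserves so that the agent's holdings contain an exactly optimal integral purchase. In Section~\ref{sec:market}, we use linear programming to clear a market in which the reserves are part of the demand. Each agent then takes its optimal bundle out of its own holdings, so rounding requires no change of prices or incomes.

In Section~\ref{sec:lower}, we prove three lower bounds. The first shows that Theorem~\ref{thm:main} is optimal for equilibria up to the logarithmic factor, and up to a constant factor for ternary utilities. The second shows that polynomial dependence on $V$ is already forced by envy-freeness and Pareto-efficiency. The third rules out a polynomial bound for fractional Pareto-efficiency.

\section{Preliminaries}\label{sec:pre}

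There is a set $\R$ of $m$ \emph{resources} and a set $\A$ of $n$ \emph{agents}. Agent $a$ has a utility function $u_a\colon\R\to\{-V,\dots,V\}$, where $V\ge1$, and $u_a(S)=\sum_{r\in S}u_a(r)$. Each $u_a$ takes at most $\kappa$ distinct values on single resources. The resources are \emph{goods} if all utilities are non-negative.

An \emph{allocation} $\pi$ gives the agents pairwise disjoint bundles $\pi(a)\subseteq\R$. Their union is denoted by $\R(\pi)$, and the other resources are \emph{unallocated}. The allocation is \emph{envy-free} if $u_a(\pi(a))\ge u_a(\pi(b))$ for all $a,b\in\A$. It is \emph{Pareto-efficient} if no allocation of exactly the set $\R(\pi)$ is at least as good for all agents and better for one. It is \emph{fractionally Pareto-efficient} if no fractional allocation of $\R(\pi)$ has this property.

We call $\pi$ \emph{competitive} if there are real prices $(p_r)_{r\in\R(\pi)}$ and a common real income $B$ such that, writing $p(S)=\sum_{r\in S}p_r$, the following hold for every agent $a$ and every $S\subseteq\R(\pi)$:
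\begin{itemize}
\item[(E1)] $p(\pi(a))\le B$;
\item[(E2)] if $u_a(S)>u_a(\pi(a))$, then $p(S)>B$;
\item[(E3)] if $u_a(S)=u_a(\pi(a))$, then $p(S)\ge p(\pi(a))$.
\end{itemize}
Thus every agent gets a cheapest bundle among its best affordable ones, as in Hylland and Zeckhauser~\cite{HZ79}. As usual for chores~\cite{BMSY17}, prices and income may be negative. The following fact is standard.

\begin{lemma}\label{lem:welfare}
Every competitive allocation is envy-free and Pareto-efficient.
\end{lemma}
\begin{proof}
Envy-freeness follows from (E1) and (E2). In a Pareto improvement, every new bundle would cost at least as much as the old one, and some bundle would cost more. Yet both allocations have total price $p(\R(\pi))$.
\end{proof}

We use linear programming duality in Lagrangian form. If some constraints are moved into the objective with optimal dual multipliers, then every optimal solution stays optimal subject to the remaining constraints. Throughout, $\|\cdot\|$ is the $\ell_1$-norm, and inequalities and minima of vectors are taken coordinatewise.

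\section{Reserves for a single agent}\label{sec:reserves}

Fix a set $C\subseteq\{-V,\dots,V\}$ of utility values and a real price $q_c$ for each $c\in C$. A vector $x\in\mathbb{R}_{\ge0}^C$ records how many resources of each value an agent holds. Its \emph{value} is $\val(x)=\sum_c c\,x_c$, and its \emph{cost} is $q\cdot x$. In this section, the supply of each value is unlimited.

We will round vectors as follows. Suppose that $|c|\le N$ for all $c\in C$. Then every $x$ has a \emph{rounding} $b$ with $b_c\in\{\lfloor x_c\rfloor,\lceil x_c\rceil\}$, with $b_0=\lfloor x_0\rfloor$ if $0\in C$, and with
\[
\val(x)-N\le\val(b)\le\val(x).
\]
Indeed, first round down for $c\ge0$ and up for $c<0$. Then reverse the choices for $c\ne0$, one at a time, as long as the value stays at most $\val(x)$.

\subsection{Proximity}

The first lemma is a one-dimensional case of the proximity argument of Eisenbrand and Weismantel~\cite{EW20}. We include the proof.

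\begin{lemma}\label{lem:prox}
Let $1\le N\le\Delta$ be integers with $|c|\le N$ for all $c\in C$. Let $\alpha\in\mathbb{R}$ satisfy $q_c\ge\alpha c$ for all $c$, with equality on the support of $b\in\N^C$. Suppose that $U$ is the value of some vector in $\N^C$ and that $|U-\val(b)|\le\Delta$. Then there is a cheapest vector $k\in\N^C$ of value $U$ with $\|k-b\|<N+\Delta$.
\end{lemma}
\begin{proof}
A vector $k$ of value $U$ costs $\alpha U+\sum_c(q_c-\alpha c)k_c$. The coefficients are non-negative, so a cheapest vector exists. Choose one closest to $b$.

Form a list with $k_c-b_c$ copies of $c$ whenever $k_c>b_c$, and $b_c-k_c$ copies of $-c$ whenever $k_c<b_c$. Its sum is $U-\val(b)$. After negating all terms if necessary, the sum lies in $[0,\Delta]$. Order the list greedily. If the current partial sum is non-positive, take a positive term; otherwise take a non-positive term. If no such term remains, take any term. All partial sums then lie in $(-N,\Delta]$.

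If there are at least $N+\Delta$ terms, then two partial sums, counting the empty one, coincide. Hence a non-empty sublist sums to zero. Undoing the corresponding differences keeps the value of $k$ and moves it closer to $b$. The cost does not grow, because only coordinates with $q_c=\alpha c$ increase. This contradicts the choice of $k$.
\end{proof}

\subsection{Choosing the reserves}

Lemma~\ref{lem:prox} will show that an agent needs only $O(V)$ resources beyond its fractional purchase. We do not know their values in advance, and reserving $O(V)$ resources of every value could take $\Theta(V^2)$ resources. We save by reserving fewer resources of the more expensive values. The underlying principle, that many distinct values allow short exchanges, is also used in knapsack algorithms~\cite{CH22}.

Partition $C\setminus\{0\}$ into \emph{blocks} according to the sign of $c$ and the number $M\in\{1,2,4,\dots\}$ with $M/2<|c|\le M$. For a block with parameter $M$, define
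\[
\omega_1=9M^2+3VM,\qquad \omega_j=9M^2/j\quad(j\ge2).
\]
Given an ordering of each block, set $z_c=\omega_j/|c|$ if $c$ is in position $j$ of its block, and set $z_0=0$ if $0\in C$. Let $P(C)$ be the convex hull of these vectors. We call its elements \emph{reserves}. Using one doubly stochastic matrix per block, we can describe $P(C)$ by a linear program of polynomial size.

A block $G$ contributes at most $6V+18M(1+\ln|G|)$ to $\|z\|$. There are at most $\min\{|C|,2\log_2(4V)\}$ blocks, and their parameters sum to less than $8V$. Hence there is a bound
\[
\rho=O\bigl(V\min\{\kappa,\log(2V)\}\bigr)
\]
such that $\|z\|\le\rho$ for every $z\in P(C)$ whenever $|C|\le\kappa$.

An ordering is \emph{sorted} if $q_c/|c|$ is non-decreasing within every block. Since the $\omega_j$ strictly decrease, every cheapest reserve is a convex combination of vectors given by sorted orderings.

We need the following classical theorem, which is the Caccetta--H\"aggkvist bound for Cayley digraphs of cyclic groups.

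\begin{theorem}[Shepherdson~\cite{She47}; see also~\cite{Ham81}]\label{thm:shep}
For every non-empty $L\subseteq\mathbb{Z}/c\mathbb{Z}$, some non-empty sequence of at most $\lceil c/|L|\rceil$ elements of $L$, with repetitions allowed, sums to zero.
\end{theorem}

\begin{lemma}\label{lem:reserve}
Let $z$ be a cheapest reserve in $P(C)$. Let $e\in\N^C$ be supported on $C\setminus\{0\}$ with $\|e\|\le3V$. Then there is $e'\in\N^C$, also supported on $C\setminus\{0\}$, such that $\val(e')=\val(e)$, $q\cdot e'\le q\cdot e$, and $e'_c\le z_c-1$ for all $c\ne0$.
\end{lemma}
\begin{proof}
We treat each block $G$ separately and restrict all vectors to it. Replacing the values by their absolute values, while keeping the prices, we may assume that $G\subseteq(M/2,M]$. Call $q_c/c$ the \emph{rate} of $c$. Let $J(c)$ be the number of elements of $G$ whose rate is at most that of $c$.

A sorted ordering starts with an element of minimum rate and puts $c$ in position at most $J(c)$. Therefore
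\begin{equation}\label{eq:reserve}
z_c\ge t_c+\frac{9M^2}{c\,J(c)}\qquad(c\in G),
\end{equation}
where $t\ge0$ is supported on the elements of minimum rate and $\val(t)=3VM\ge\val(e)$. Scale $t$ down until $\val(t)=\val(e)$, and let $b$ be a rounding of $t$. Apply Lemma~\ref{lem:prox} with $N=\Delta=M$ and with $\alpha$ equal to the minimum rate. We obtain $k\in\N^G$ with $\val(k)=\val(e)$, $q\cdot k\le q\cdot e$, and $\|k-b\|<2M$. Write $k=\min\{k,b\}+s$, so that $\val(s)<2M^2$.

Among all $s'\in\N^G$ with $\val(s')=\val(s)$ and $q\cdot s'\le q\cdot s$, choose one minimizing $\sum_c y_c^2$, where $y_c=c\,s'_c$. We claim that $y_c\le7M^2/J(c)$ for every $c$.

Suppose that this fails for $c$, and put $J=J(c)\le M$. Let $L$ consist of those $d\in G$ that have rate at most that of $c$ and satisfy $y_d\le4M^2/J$. Since $\sum_dy_d<2M^2$, we have $|L|>J/2$. Also $c\notin L$. The elements of $L$ differ by less than $M/2<c$, so they are distinct modulo $c$. By Theorem~\ref{thm:shep}, some non-empty sequence of at most $2M/J+1\le3M/J$ elements of $L$ has a sum $w$ divisible by $c$. In particular, $0<w\le3M^2/J<y_c$.

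In $s'$, replace $w/c$ copies of $c$ by this sequence. The value is unchanged, and the cost does not grow. The sum of squares changes by at most
\[
(-2y_cw+w^2)+\Bigl(2w\cdot\frac{4M^2}{J}+w^2\Bigr)=2w\Bigl(w+\frac{4M^2}{J}-y_c\Bigr)<0.
\]
This contradiction proves the claim.

Finally, put $e'=\min\{k,b\}+s'$. By \eqref{eq:reserve} and $cJ(c)\le M^2$, we have $e'_c\le t_c+1+7M^2/(cJ(c))\le z_c-1$.
\end{proof}

\subsection{Optimal bundles}

A vector $k\in\N^C$ is \emph{optimal for income $B$} if it has maximum value among the vectors in $\N^C$ of cost at most $B$, and minimum cost among those of that value.

\begin{lemma}\label{lem:demand}
Let $\alpha>0$ satisfy $q_c\ge\alpha c$ for all $c$, with equality on the support of $x\in\mathbb{R}_{\ge0}^C$. Put $f=\val(x)$. Suppose that either $B=1$ and $f\ge0$, or $B=-1$ and $f<0$, and that $|f-B/\alpha|\le1$. Let $z$ be a cheapest reserve. Then some vector $k$ that is optimal for income $B$ satisfies
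\[
k\le x+z,\qquad \|k\|\ge\|x\|-6V,\qquad B/\alpha-V\le\val(k)\le B/\alpha.
\]
\end{lemma}
\begin{proof}
Every vector of cost at most $B$ has value at most $B/\alpha$. Some such integer vector has value at least $B/\alpha-V$. For $f=0$, the zero vector does. Otherwise, the support of $x$ contains a value $c$ with the sign of $B$, and we take $\lfloor1/(\alpha c)\rfloor$ copies of it if $B=1$, and $\lceil1/(\alpha|c|)\rceil$ copies if $B=-1$. Thus the optimal value $U$ lies in $[B/\alpha-V,B/\alpha]\subseteq[f-V-1,f+1]$.

Let $b$ be a rounding of $x$. Then $|U-\val(b)|\le V+1\le2V$. Lemma~\ref{lem:prox} gives an optimal vector $k^\circ$ with $\|k^\circ-b\|<3V$. Write $k^\circ=\min\{k^\circ,b\}+e$. If $0\in C$, set $e_0$ to zero; this does not increase the cost, as $q_0\ge0$. Take $e'$ from Lemma~\ref{lem:reserve}, and put $k=\min\{k^\circ,b\}+e'$.

The vector $k$ has value $U$ and costs no more than $k^\circ$, so it is optimal. For $c\ne0$, we have $k_c\le(x_c+1)+(z_c-1)$. If $0\in C$, then $k_0\le b_0\le x_0$. Finally,
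\[
\|k\|\ge\|b\|-3V\ge\|x\|-(2V+1)-3V\ge\|x\|-6V.\qedhere
\]
\end{proof}

\section{Computing competitive allocations}\label{sec:market}

We now state our main result. Put $W=2\rho+6V$.

\begin{theorem}\label{thm:main}
Suppose that $n$ agents have additive integer utilities in $[-V,V]$ and that each uses at most $\kappa$ distinct values. Then one can compute in polynomial time a competitive allocation that leaves at most
\[
nW=O\bigl(nV\min\{\kappa,\log(2V)\}\bigr)
\]
resources unallocated. In particular, this allocation is envy-free and is Pareto-efficient with respect to the allocated resources.
\end{theorem}

If $m\le V$, then the empty allocation satisfies the theorem. We may thus assume that $V<m$, so a running time polynomial in $n$, $m$, and $V$ suffices. The algorithm first makes the reserves feasible, then balances the agents' spending, and finally extracts the bundles.

\subsection{Making room for the reserves}

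For $Q\subseteq\R$, let $C_a(Q)=\{u_a(r):r\in Q\}$. Given numbers $(z_{a,r})_{a\in\A,r\in Q}$, define the vector $\bar z_a$ by
\[
\bar z_{a,c}=\sum_{r\in Q:\,u_a(r)=c}z_{a,r}\qquad(c\in C_a(Q)),
\]
and define $\bar x_a$ in the same way. A \emph{plan} for $Q$ consists of non-negative numbers $x_{a,r}$ and $z_{a,r}$ such that $\bar z_a\in P(C_a(Q))$ for every agent $a$ and
\begin{equation}\label{eq:supply}
\sum_{a\in\A}(x_{a,r}+z_{a,r})=1\qquad(r\in Q).
\end{equation}
We think of $x$ as the purchases and of $z$ as the reserves.

A plan for $\R$ need not exist, because some values may be too scarce. The next lemma removes the responsible resources. It plays the role that the envy-free matching partition of Aigner-Horev and Segal-Halevi~\cite{AS22} plays for binary utilities in~\cite{BKLS25}.

\begin{lemma}\label{lem:room}
One can compute in polynomial time a set $Q\subseteq\R$ that has a plan and satisfies $|\R\setminus Q|\le n\rho$.
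\end{lemma}
\begin{proof}
Consider non-negative variables $z_{a,r}$ for $r\in\R$ and non-negative shortfalls $\sigma_{a,c}$ for $c\in C_a(\R)$. Minimize $\sum_{a,c}\sigma_{a,c}$ subject to
\[
\bar z_a+\sigma_a\in P(C_a(\R))\quad(a\in\A),\qquad \sum_az_{a,r}\le1\quad(r\in\R).
\]
This linear program is feasible and bounded. Take an optimal solution and optimal multipliers $p_r\ge0$ for the second family of constraints. Put $Q=\{r:p_r=0\}$. By complementary slackness, every resource outside $Q$ is fully used. Hence $|\R\setminus Q|\le\sum_a\|\bar z_a\|\le n\rho$.

The solution minimizes $\sum_{a,c}\sigma_{a,c}+\sum_{a,r}p_rz_{a,r}$ when the second family is dropped. Put $q_{a,c}=\min(\{1\}\cup\{p_r:u_a(r)=c\})$. Then $\bar z_a+\sigma_a$ is a cheapest reserve for the prices $q_a$, and its coordinate $c$ uses only variables of cost $q_{a,c}$.

We have $q_{a,c}=0$ exactly for $c\in C_a(Q)$. These coordinates are therefore supplied entirely from $Q$. They also come first in every sorted ordering of their block. Since $\omega_j$ does not depend on the number of elements in the block, the restriction of $\bar z_a+\sigma_a$ to $C_a(Q)$ belongs to $P(C_a(Q))$. To obtain a plan, restrict $z$ to $Q$ and let any one agent purchase the rest of $Q$.
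\end{proof}

\subsection{Balancing the agents}

Fix such a set $Q$. A plan gives agent $a$ the purchased utility $f_a=\val(\bar x_a)$. Let $F\subseteq\mathbb{R}^{\A}$ be the polytope of all resulting vectors $f$. Its coordinates have absolute value at most $T=mV$.

Lemma~\ref{lem:demand} tolerates an error of one unit of utility, so an approximate fractional equilibrium is enough. We compute one by adapting two known methods to $F$. The first case below is a piecewise linear version of the Eisenberg--Gale program~\cite{EG59}. The second follows the greedy Frank--Wolfe method for chores of Chaudhury et al.~\cite{CKMN24}; see also~\cite{BCM22}.

\begin{lemma}\label{lem:balance}
One can compute in polynomial time weights $\alpha_a>0$, an income $B\in\{1,-1\}$, and a plan whose vector $f$ maximizes $\alpha\cdot f$ over $F$, such that $|f_a-B/\alpha_a|\le1$ for all $a$. Moreover, all $f_a$ are non-negative if $B=1$, and all are negative if $B=-1$.
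\end{lemma}
\begin{proof}
\emph{Case 1: $F$ contains a non-negative vector.} Introduce variables $\phi_{a,j}\in[0,1]$ for $j=1,\dots,T+1$. Maximize $\sum_{a,j}\phi_{a,j}/j$ subject to $f\in F$ and $f_a=\sum_j\phi_{a,j}$ for all $a$. Let $\alpha_a$ be optimal multipliers for these equations. The optimal $f$ is non-negative and maximizes $\alpha\cdot f$ over $F$. Furthermore, $\phi_{a,j}=1$ if $1/j>\alpha_a$, and $\phi_{a,j}=0$ if $1/j<\alpha_a$. As $f_a\le T$, we get $\alpha_a\ge1/(T+1)$, and hence $1/\alpha_a-1\le f_a\le1/\alpha_a$. We return $B=1$.

\emph{Case 2: $F$ contains no non-negative vector.} Separating $F$ from the non-negative orthant shows that
\[
D=\{\beta\ge0:\ \beta\cdot f\le-n\text{ for all }f\in F\}
\]
is non-empty. Transferring all purchases of a plan to agent $a$ yields a plan with $f_a\ge-T$ and all other coordinates zero. Thus $\beta_a\ge n/T$ for all $\beta\in D$ and all $a$. The inequalities of $D$ come from the vertices of $F$, and we can separate over $D$ by optimizing over $F$. So the vertices of $D$ have polynomial encoding length, and optimal vertices can be computed in polynomial time~\cite{GLS88}.

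Start at a vertex $\beta$ of $D$. Compute $f\in F$ maximizing $\min_a\beta_af_a$, and call the maximum $-\mu$. Since $\beta\in D$, we have $\mu\ge1$. By the minimax theorem, some probability vector $\lambda$ satisfies $\sum_a\lambda_a\beta_af'_a\le-\mu$ for all $f'\in F$. Hence $(n\lambda_a\beta_a/\mu)_{a\in\A}\in D$. Compute a vertex $\alpha$ of $D$ minimizing $\sum_a\alpha_a/\beta_a$. This minimum is at most $n/\mu$, so
\[
-n\ge\alpha\cdot f\ge-\mu\sum_a\alpha_a/\beta_a\ge-n.
\]
Equality holds throughout. Thus $f$ maximizes $\alpha\cdot f$ over $F$, and $f_a=-\mu/\beta_a<0$ for all $a$. The numbers $\gamma_a=-\alpha_af_a=\mu\alpha_a/\beta_a$ are positive and sum to $n$.

If $|\gamma_a-1|\le1/(2T)$ for all $a$, then $|f_a+1/\alpha_a|=|f_a|\cdot|1-1/\gamma_a|\le1$, and we return $B=-1$. Otherwise,
\[
\sum_a\ln\alpha_a-\sum_a\ln\beta_a\le\sum_a\ln\gamma_a=-\sum_a(\gamma_a-1-\ln\gamma_a)\le-\frac1{16T^2},
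\]
and we repeat with $\alpha$ in place of $\beta$. The quantity $\sum_a\ln\beta_a$ is polynomially bounded at the start and never falls below $n\ln(n/T)$. So there are polynomially many iterations.
\end{proof}

\subsection{Extracting the bundles}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $Q$ from Lemma~\ref{lem:room}, and take $\alpha$, $B$, and the plan $(x,z)$ from Lemma~\ref{lem:balance}. Let $p_r$ be optimal multipliers for \eqref{eq:supply} in the linear program that maximizes $\alpha\cdot f$ over all plans. Our plan maximizes
\[
\sum_{a,r}(\alpha_au_a(r)-p_r)x_{a,r}-\sum_{a,r}p_rz_{a,r}
\]
subject only to non-negativity and $\bar z_a\in P(C_a(Q))$. Put $q_{a,c}=\min\{p_r:r\in Q,\ u_a(r)=c\}$. It follows that
\begin{itemize}
\item $p_r\ge\alpha_au_a(r)$ for all $a$ and $r\in Q$, with equality if $x_{a,r}>0$;
\item $p_r=q_{a,u_a(r)}$ whenever $x_{a,r}+z_{a,r}>0$;
\item $\bar z_a$ is a cheapest reserve for the prices $q_a$.
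\end{itemize}
Lemma~\ref{lem:demand} therefore applies to every agent. It gives a vector $k_a\le\bar x_a+\bar z_a$ that is optimal for income $B$ and satisfies $\|k_a\|\ge\|\bar x_a\|-6V$.

To compute such a vector, use dynamic programming over the coordinates. For each value in $[-T,T]$ and each norm up to $m$, find a cheapest integer vector between $0$ and $\bar x_a+\bar z_a$. Among the resulting vectors of cost at most $B$, first maximize the value, then minimize the cost, and then maximize the norm.

Next, join each pair $(a,c)$ to the resources $r\in Q$ with $u_a(r)=c$ and $p_r=q_{a,c}$. Along these edges, $x+z$ fractionally supplies at least $k_{a,c}$ units to each pair and uses each resource once. By the integrality of bipartite flows, we can assign exactly $k_{a,c}$ adjacent resources to each pair, with no resource assigned twice. Let $\pi$ be the resulting allocation.

The bundle $\pi(a)$ has utility $\val(k_a)$ and price $q_a\cdot k_a\le B$. Any $S\subseteq Q$ that contains $k'_c$ resources of value $c$ for agent $a$ has price at least $q_a\cdot k'$. Hence the optimality of $k_a$ gives (E2) and (E3), and $\pi$ is competitive. By \eqref{eq:supply}, the number of unallocated resources is
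\[
|\R\setminus Q|+\sum_a\bigl(\|\bar x_a\|+\|\bar z_a\|-\|k_a\|\bigr)\le n\rho+n(\rho+6V)=nW.
\]
Lemma~\ref{lem:welfare} completes the proof.
\end{proof}

\subsection{Comparison with allocations of all goods}

For goods, the prices also bound what could be gained by using the unallocated resources. Recall that the \emph{Nash welfare} is the geometric mean of the agents' utilities.

\begin{corollary}\label{cor}
Suppose that the resources are goods. The allocation $\pi$ of Theorem~\ref{thm:main} gives each agent $a$ utility at least $u_a(\R)/n-VW$. If $0<\varepsilon\le1$ and $u_a(\R)/n\ge5VW/\varepsilon$ for all $a$, then every fractional allocation $y$ of the whole set $\R$ satisfies
\[
\frac1n\sum_a\frac{u_a(y_a)}{u_a(\pi(a))}\le1+\varepsilon.
\]
In that case, the Nash welfare of $y$ is at most $1+\varepsilon$ times that of $\pi$.
\end{corollary}
\begin{proof}
Put $U_a=u_a(\pi(a))$. Envy-freeness gives $U_a\ge u_a(\R(\pi))/n\ge u_a(\R)/n-VW$. Under the additional assumption, $U_a\ge4VW/\varepsilon$; in particular, we are not in the trivial case $m\le V$.

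For goods, we have $B=1$, so Lemma~\ref{lem:demand} gives $U_a\le1/\alpha_a\le U_a+V$. Hence $\alpha_a\le\varepsilon/(4VW)$ and $1/U_a\le(1+\varepsilon/4)\alpha_a$. The allocated goods contribute at most $p(\R(\pi))\le n$ to $\sum_a\alpha_au_a(y_a)$. The other goods contribute at most $nWV\max_a\alpha_a\le n\varepsilon/4$. The displayed average is thus at most $(1+\varepsilon/4)^2\le1+\varepsilon$. The last claim follows from the inequality of arithmetic and geometric means.
\end{proof}

\section{Lower bounds}\label{sec:lower}

All resources in this section are goods. They come in \emph{types}, and goods of one type are identical for every agent.

The first two proofs construct instances with a constant number of agents, in which every good has positive utility for someone. To reach $n$ agents, we take disjoint copies, give utility zero to the goods of other copies, and add agents who value nothing. A Pareto-efficient allocation keeps each allocated good within its copy. Its restriction to a copy is Pareto-efficient, and it is envy-free or competitive whenever the whole allocation is. The lower bounds for the copies therefore add up.

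\subsection{Competitive allocations}

We force two agents to face the same prices. Their equal incomes then impose a congruence modulo $V$ on the numbers of allocated goods.

\begin{theorem}\label{thm:lowCE}
For all $n\ge8$ and $V\ge10$, there is an instance with $n$ agents and utilities in $\{0,V-1,V\}$ in which every competitive allocation leaves at least $\lfloor n/8\rfloor\lfloor V/2\rfloor$ goods unallocated.
\end{theorem}
\begin{proof}
It suffices to treat $n=8$. Put $N=100V$. There are $6N$ goods of type $0$, $5N$ of type $1$, and $5N+\lfloor V/2\rfloor$ of type $2$. Each type has two \emph{anchors}, who value it at $V$. For $i\in\{1,2\}$, \emph{trader} $i$ values type $0$ at $V$ and type $i$ at $V-1$. All other utilities are zero.

Suppose that a competitive allocation leaves fewer than $\lfloor V/2\rfloor$ goods unallocated. By Pareto-efficiency, agents hold only goods that they value. Let trader $i$ hold $x_i$ goods of type $0$ and $y_i$ of type $i$. By envy-freeness, both anchors of type $j$ hold the same number $s_j$ of goods, and nobody holds more goods of that type. In particular, $s_j\ge N$.

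Every allocated good is valued by an anchor who does not hold it. So all prices are positive by (E1) and (E2), and we may scale the income to $1$. By (E3), goods of one type held by different agents have equal prices. Each type has at least two holders, so it has a single price $p_j$. Conditions (E1) and (E2) now give $s_j=\lfloor1/p_j\rfloor$. We claim that $p_i=\theta p_0$ for $i\in\{1,2\}$, where $\theta=(V-1)/V\ge0.9$.

Suppose first that $p_i>\theta p_0$. Then $y_i<V$, since otherwise replacing $V$ goods of type $i$ by $V-1$ of type $0$ would violate (E3). Hence $s_i\ge(5N-1.5V)/2\ge2.49N$ and $s_0\ge\theta s_i-1\ge2.2N$. Trader $i$ does not envy an anchor of type $0$, so $x_i\ge s_0-V$. Then $2s_0+x_i>6N$, which exceeds the supply.

Suppose next that $p_i<\theta p_0$. The reverse replacement shows that $x_i<V-1$. Trader $i$ does not envy an anchor of type $i$, so $y_i\ge s_i-V$. Hence $3s_i-V\le5N+V/2$, and $s_0\le s_i\le1.7N$. At most $3s_0+V\le5.2N$ goods of type $0$ are allocated, which leaves too many unallocated. The claim follows.

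Thus $p_1=p_2$ and $s_1=s_2$. Each trader can afford the other's bundle with types $1$ and $2$ interchanged. Enough allocated goods exist for this, because $y_1,y_2\le s_1$. By (E2),
\[
Vx_1+(V-1)y_1=Vx_2+(V-1)y_2,
\]
so $y_1\equiv y_2\pmod V$. The numbers $2s_1+y_1$ and $2s_2+y_2$ of allocated goods of types $1$ and $2$ are therefore congruent modulo $V$. Their supplies differ by $\lfloor V/2\rfloor$, so at least $\lfloor V/2\rfloor$ goods are unallocated, a contradiction.
\end{proof}

\subsection{Pareto-efficiency}

For a fixed number of agents, envy-freeness alone costs only polylogarithmically many goods in $V$. Adding Pareto-efficiency raises this to a power of $V$. We construct five nearly identical agents for whom only equal division is envy-free, although a cyclic trade benefits all of them.

\begin{theorem}\label{thm:lowPO}
For all $n\ge5$ and all sufficiently large $V$, there is an instance with $n$ agents and utilities in $\{0,\dots,V\}$ in which every envy-free and Pareto-efficient allocation leaves $\Omega(nV^{1/5})$ goods unallocated.
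\end{theorem}
\begin{proof}
It suffices to treat $n=5$. Let $K$ be a large multiple of $10$; all implied constants are absolute. Let $e_1,\dots,e_5$ be the unit vectors of $\mathbb{Z}^5$, and put $d_j=5e_j-(1,1,1,1,1)$. The vectors $d_j$ sum to zero and generate a lattice $\Lambda$ with basis $d_1-d_2$, $d_2-d_3$, $d_3-d_4$, $d_4$. Let $\varphi\colon\Lambda\to\mathbb{Z}^5$ be the linear map sending this basis to the rows of
\[
\begin{pmatrix}
5K+1&-5K&0&0&0\\
0&5K+1&-5K&0&0\\
0&0&5K+1&-5K&0\\
-K&-K&-K&4K+1&-K
\end{pmatrix}.
\]
Then $\varphi(y)=Ky+O(\|y\|)$. Deleting the first column leaves determinant $125K^4$, and deleting the last leaves a determinant congruent to $1$ modulo $K$. As $5$ divides $K$, these minors are coprime. So the rows generate all integer vectors in their real span. In other words,
\[
\varphi(\Lambda)=\{x\in\mathbb{Z}^5:w\cdot x=0\},
\]
where $w$ is the vector of signed maximal minors. The coefficient vector of $K^4$ in $w$ is orthogonal to $\Lambda$. After choosing the sign of $w$, we thus have $w_j=125K^4+O(K^3)$ for all $j$.

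There are five types with $5.5K$ goods each. For $a,j\in\{1,\dots,5\}$, put $\delta_{a,j}=j$ if $j\ne a$, and $\delta_{a,a}=a-15$. The entries of $\delta_a$ sum to zero, so $\delta_a\cdot d_j=5\delta_{a,j}$. Agent $a$ values type $j$ at $400Kw_j+\delta_{a,j}$. These utilities are positive and of order $K^5$, so we can take $K=\Theta(V^{1/5})$.

Consider an envy-free allocation, and write its bundles as vectors $x_1,\dots,x_5\in\N^5$. We have $|\delta_a\cdot(x_a-x_b)|\le14\cdot27.5K<400K$. Envy-freeness therefore forces all the integers $w\cdot x_a$ to be equal. In particular, every bundle has at most $5.5K+O(1)<5.6K$ goods.

For any two agents, $x_a-x_b=\varphi(y)$ for some $y\in\Lambda$. Since $\|x_a-x_b\|=O(K)$, we get $\|y\|=O(1)$ and $x_a-x_b=Ky+O(1)$. Envy-freeness then gives
\begin{equation}\label{eq:signs}
\delta_a\cdot y\ge0\ge\delta_b\cdot y.
\end{equation}
By the bound on the bundle sizes, the positive entries of $y$ sum to at most $5$. All entries of $y$ are congruent modulo $5$, and their sum is zero. If the common residue is $0$, then $y$ is $0$ or some $d_i-d_j$. If it is $4$, then $y$ has exactly one positive entry and equals some $d_i$. If it is $2$, then at most two entries are positive and the others are at most $-3$, which is impossible. Residues $1$ and $3$ follow by negation. Hence
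\[
y\in\{0\}\cup\{\pm d_i\}\cup\{d_i-d_j:i\ne j\}.
\]

Call a bundle \emph{$i$-heavy} if it has at least $3.9K$ goods of type $i$, and \emph{light} if it is heavy for no type. A bundle is heavy for at most one type, and at most one bundle is $i$-heavy. If $y=d_i$ or $y=d_i-d_j$, then $x_a$ is $i$-heavy. We obtain the following three facts.
\begin{enumerate}
\item If $x_a$ and $x_b$ are light, then $x_a=x_b$.
\item If $x_a$ is $i$-heavy and $x_b$ is light, then $y=d_i$. By \eqref{eq:signs}, $\delta_{b,i}\le0$, that is, $i=b$.
\item If $x_a$ is $i$-heavy and $x_b$ is $j$-heavy with $j\ne i$, then the bundle sizes give $y_i>2$ and $y_j<-2$. So $y=d_i-d_j$, and \eqref{eq:signs} gives $\delta_{a,i}\ge\delta_{a,j}$.
\end{enumerate}
If both heavy and light bundles occur, then the second fact allows only one of each, whereas there are five agents. If all bundles are heavy, then the owner $a$ of the $1$-heavy bundle violates the third fact for any $j\notin\{1,a\}$. So all bundles are light and equal to a single vector $x$.

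Suppose that at most $K/4$ goods are unallocated. Then every entry of $x$ is at least $1.05K$. Give agent $a$ the bundle $x+\varphi(d_{a+1})$, with indices taken cyclically. These vectors are non-negative and integral, and they sum to $5x$. Agent $a$ gains $5K\delta_{a,a+1}+O(1)>0$. Hence the allocation is not Pareto-efficient.
\end{proof}

\subsection{Fractional Pareto-efficiency}

An allocation is fractionally Pareto-efficient exactly if, for some positive weights $\alpha_a$, each allocated good $r$ goes to an agent maximizing $\alpha_au_a(r)$; see, e.g.,~\cite{SS22}. This property survives rounding along the support of a fractional equilibrium and removing goods. The next theorem therefore also rules out the natural attempt described in the introduction.

The construction uses a path of agents to fix who receives which types. The remaining agents are left with a cycle of envy constraints that has no small positive integer solution.

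\begin{theorem}\label{thm:lowFPO}
For every integer $s\ge1$, there is $n=O(s^2)$ with the following property. For all sufficiently large $V$, there is an instance with $n$ agents and utilities in $\{1,\dots,V\}$ in which every envy-free and fractionally Pareto-efficient allocation leaves more than $V^s$ goods unallocated.
\end{theorem}
\begin{proof}
Put $t=s+2$, $n=t+(t-1)(t+2)$, and $\eta=1/(100n)$. Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)^{n+1}>1-\eta$. Implied constants may depend on $s$.

The interval $[(1-\varepsilon)V,V]$ contains $\Omega(V/\log V)$ primes. Their $t$-element subsets have distinct products, so two of these products differ by $O(\log^tV)$. We thus find primes $\sigma_1,\dots,\sigma_t,\tau_1,\dots,\tau_t$ in the interval with
\[
1+V^{-t}\le\Gamma:=\prod_{i=1}^t\frac{\sigma_i}{\tau_i}\le1+V^{-t+1/2}.
\]
The same argument with $t+1$ factors gives primes $\sigma'_j,\tau'_j$ such that $\theta=\prod_{j=1}^{t+1}\sigma'_j/\tau'_j$ lies in $(1,1+V^{-t-1/2}]$. For large $V$, we have $\theta^{t-1}<\Gamma$.

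Arrange the types on a path from $h_1$ to $h_t$ through distinguished types $h_1,\dots,h_t$, with $t+2$ edges between $h_i$ and $h_{i+1}$. Each edge is a \emph{link agent}, and its two endpoints are the agent's \emph{own} types. Between $h_i$ and $h_{i+1}$, the link agents value their earlier and later endpoints at
\[
(\sigma_i,\tau_i),\ (\tau'_1,\sigma'_1),\ \dots,\ (\tau'_{t+1},\sigma'_{t+1}),
\]
respectively. There are also $t$ \emph{cycle agents}. Cycle agent $i$ has the single own type $h_i$, values it at $\sigma_i$, and values $h_{i+1}$ at $\tau_i$, where $h_{t+1}=h_1$. All other utilities are $\lfloor(1-\eta)V\rfloor$. Joining each agent to its own types gives a spanning tree on the agents and types.

Put $N=10V^s$. Let $X$ give each link agent $N$ goods of each own type, and each cycle agent $2N$ goods of its own type. The supply consists exactly of the goods in $X$.

Choose positive numbers $p_j$ along the path so that each link agent has the same ratio $u_a(j)/p_j$ for its two own types. We claim that every agent maximizes this ratio exactly at its own types. For $i<t$, we have $p_{h_{i+1}}/p_{h_i}=\theta\tau_i/\sigma_i>\tau_i/\sigma_i$. Also, $p_{h_1}/p_{h_t}=(\Gamma/\theta^{t-1})\tau_t/\sigma_t>\tau_t/\sigma_t$. So cycle agent $i$ has a larger ratio at $h_i$ than at $h_{i+1}$. Any two of the $p_j$ are within a factor $(1-\varepsilon)^{-n}$ of each other. By the choice of $\varepsilon$, types of utility $\lfloor(1-\eta)V\rfloor$ also have a smaller ratio than own types. This proves the claim.

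Now let the matrix $Y=(Y_{a,j})$ describe an envy-free and fractionally Pareto-efficient allocation with at most $N/10$ unallocated goods. All utilities lie in $[(1-2\eta)V,V]$, so the smallest bundle has at least $1-2\eta$ times as many goods as the largest. Each bundle thus has at most $3N$ goods, and its size is within $6\eta N$ of the average. The row and column sums of $Y$ therefore differ from those of $X$ by at most $6\eta nN+N/10+N/10<N$ in total.

Let $X'$ be the unique real matrix that is supported on the spanning tree and has the row and column sums of $Y$. On a tree edge, $X'-X$ is a signed sum of the deviations on one side of that edge. So $X'$ is positive on every tree edge.

Consider maximizing $\sum_{a,j}Z_{a,j}\ln u_a(j)$ over the non-negative matrices $Z$ with these row and column sums. Multiplying the utilities by positive factors that depend only on the agent, or only on the type, changes the objective by a constant. The weights that certify fractional Pareto-efficiency thus show that $Y$ is optimal. Dividing $u_a(j)$ by $p_j$ and using $X'$ shows that every optimal matrix is supported on the tree. Hence $Y=X'$.

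Cycle agent $i$ therefore holds only goods of type $h_i$, say $y_i$ of them, with $1\le y_i\le3N$. By envy-freeness, each ratio $\sigma_iy_i/(\tau_iy_{i+1})$, where $y_{t+1}=y_1$, is at least $1$. The product of these ratios is $\Gamma>1$. So one of them exceeds $1$, and by integrality it is at least $1+1/(3NV)$. We obtain $\Gamma\ge1+V^{-s-1}/30$. For large $V$, this contradicts $\Gamma\le1+V^{-s-3/2}$.
\end{proof}

\section{Conclusions}

For additive integer utilities of bounded size, setting aside a constant number of resources per agent restores the classical market solution on the rest. The resulting allocation is exactly envy-free, is Pareto-efficient on the allocated resources, and can be computed in polynomial time. The guarantee is useful when resources are plentiful. When they are scarce, it may allocate nothing, and the hardness results of Bredereck et al.~\cite{BKLS25} show that this regime is difficult for any algorithm.

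Three questions remain. First, for competitive allocations with many distinct utility values, our bounds differ by a factor of order $\log V$. Second, for envy-freeness and Pareto-efficiency without prices, we only place the exponent of $V$ between $1/5$ and $1$. Finally, our reserves rely on additivity, and it would be interesting to know whether a similar guarantee holds for gross substitutes with bounded integer marginal utilities.

\end{document}
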